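# Sleeping Reinforcement Learning with Independent Availability Is Polynomially Learnable Exactly When Occupancies Have Low Approximate Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sleeping Reinforcement Learning with per-stage disclosure, the agent sees which actions are available only after reaching a state. Drago, Mussi, and Metelli (2025) showed that independent availability does not change the leading order of the regret in tabular problems. We determine when learning remains possible without any dependence on the number of states. We assume known rewards, an arbitrary unknown state-dependent availability law, and a transition kernel from a known finite class $\mathcal P$.

The *occupancy rank* at accuracy $\varepsilon$ is the dimension of a linear space that approximates, in $\ell_1$, all state distributions reachable at a given stage. We prove that the sample complexity for worst-case rewards is polynomial in the number of actions $A$, the horizon $H$, $\ln|\mathcal P|$, and $1/\varepsilon$ **if and only if** the occupancy rank is. Necessity holds for every kernel, even if it is known and availability is a deterministic mask. Sufficiency is achieved by an optimistic algorithm, which is not computationally efficient. For a known kernel of exact rank $r$, its regret over $K$ episodes is $\widetilde{\mathcal O}(H^2r\sqrt K)$. Finally, for a known kernel and fixed $A$, Markovian availability is polynomially learnable if and only if polynomially many states carry almost all reachable probability before the last stage.

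## 1. Introduction

Reinforcement Learning (RL) is often applied to systems so large that the same state is rarely seen twice. Theory offers many conditions under which such systems can be learned, including low-rank transitions (Jin et al., 2020; Agarwal et al., 2020), low Bellman rank (Jiang et al., 2017), and coverability (Xie et al., 2023). None of these properties of the dynamics is necessary: if the model is known, no learning is needed at all.

**Motivation.** Drago et al. (2025) introduced *Sleeping RL*, in which a filter outside the agent's control decides which actions may be played. If the available set is drawn independently given the current state and stage, they recover the tabular regret of standard RL after a burn-in. If it is Markovian, they prove a lower bound exponential in the number of actions. Their guarantees grow with the number of states.

Consider now a large system with an accurate simulator and an undocumented filter. The value of an action depends on what the filter will allow in states that have never been visited. For which dynamics can the agent still learn? We answer this question for every kernel, up to polynomial factors. With independent availability, learnability itself forces approximate low-rank structure.

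**Original Contributions.** Throughout, disclosure is per-stage, rewards are known and worst-case, and the availability law is unknown.

- In Section 2, we define the occupancy rank.
- In Section 3, we prove an inverse theorem. If a kernel can be learned under deterministic masks with polynomially many episodes, its occupancy rank is polynomial (Theorem 3.1).
- In Section 4, we bound the regret under independent availability, for any finite class of kernels, in terms of the occupancy rank (Theorem 4.1). The two results together give the characterization (Theorem 4.2).
- In Section 5, we characterize Markovian availability for a known kernel and a fixed number of actions. Only essentially tabular problems remain learnable (Theorem 5.1).

Appendix A verifies the examples and Appendix B discusses related works. Appendices C and D contain the omitted proofs.

## 2. Setting

**Notation.** We write $[n]=\{1,\dots,n\}$. Measures and functions on a finite set are vectors, and $d\cdot f=\sum_s d(s)f(s)$. Products, ratios, minima ($\wedge$), and positive parts are pointwise, with $0/0=0$. The letter $c$ denotes an absolute constant that may change between occurrences. The notation $\widetilde{\mathcal O}$ hides logarithmic factors, none of which involves the number of states.

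**Sleeping MDPs.** The state space $\mathcal S$ and the action space $\mathcal A$ are finite, with sizes $S$ and $A\ge2$. We fix two distinct actions $a^+,a^-$. An episode starts in $\bar s$ and has $H\ge2$ stages. The rewards $R_h(s,a)\in[0,1]$ are known. The kernel $P=(P_h)_{h<H}$ belongs to a known finite class $\mathcal P$.

At stage $h$ of episode $k$, the agent observes the state $s_{k,h}$ and a nonempty set $\mathcal A_{k,h}\subseteq\mathcal A$, and plays $a_{k,h}\in\mathcal A_{k,h}$. A policy selects the action from the stage, the state, and the available set. Its value is $V_1^\pi(\bar s)$, and the optimal value is $V_1^*(\bar s)$. The regret is
$$R_{\rm PS}(K)=\sum_{k\le K}\big(V_1^*(\bar s)-V_1^{\pi_k}(\bar s)\big).$$

**Action Availability Models.** We consider three nested models. The last two are those of Drago et al. (2025).

- *Deterministic* (det): $\mathcal A_{k,h}$ is a fixed function of $(h,s_{k,h})$, called a *mask*.
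- *Independent* (ind): given the past, $\mathcal A_{k,h}\sim C_h(\cdot|s_{k,h})$.
- *Markovian* (Markov): the law may also depend on the previous state, action, and available set.

In the first two models, $V^*_{H+1}=0$ and
$$V_h^*(s)=\mathbb E_{\mathcal B\sim C_h(\cdot|s)}\max_{a\in\mathcal B}\big[R_h(s,a)+P_h(\cdot|s,a)\cdot V^*_{h+1}\big].$$

**Definition 2.1** (Sample Complexity). *For a model $\bullet$, let $n^\bullet(\mathcal P,\varepsilon)$ be the least $n$ with the following property. For every reward function, some learner plays $n$ episodes and returns a policy $\hat\pi$ with $\mathbb E[V_1^*(\bar s)-V_1^{\hat\pi}(\bar s)]\le\varepsilon$, for every $P\in\mathcal P$ and every availability law of type $\bullet$.*

We write $n^\bullet(P,\varepsilon)$ when $\mathcal P=\{P\}$.

**Occupancy Rank.** Let $\mathcal D_h(P)$ be the set of laws of the stage-$h$ state under randomized, history-dependent play with all actions available. This set is convex and compact. It contains the stage-$h$ law of every policy under every availability model.

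**Definition 2.2** (Occupancy Rank). *The rank $r(P,\varepsilon)$ is the least $r$ such that, for each $h\in[H]$, some linear space $U_h\subseteq\mathbb R^{\mathcal S}$ of dimension at most $r$ satisfies*
$$\max_{d\in\mathcal D_h(P)}\ \min_{u\in U_h}\|d-u\|_1\le\varepsilon .$$
*We set $r_\varepsilon=\max_{P\in\mathcal P}r(P,\varepsilon)$.*

The *effect* of action $a$ in state $s$ at stage $h$ is $\Delta_{s,a}=P_h(\cdot|s,a)-P_h(\cdot|s,a^+)$. Write $P_h^+$ for the kernel of $a^+$. If $(s_h,a_h)$ has law $d_h(s)\pi(a|s)$, then
$$d_{h+1}=d_hP_h^++\sum_{s,a}d_h(s)\pi(a|s)\Delta_{s,a}.\tag{1}$$

**Example 1.**

- *(a) Low-rank control.* If the effects of each stage span at most $q\ge1$ dimensions, then $r(P,0)\le Hq$. The drift $P_h^+$ may have full rank.
- *(b) Smooth effects.* If $|\Delta_{s,a}|\le\mu_h$ for measures $\mu_h$ of mass at most $\kappa$, where $\kappa\ge1$, then $r(P,\varepsilon)\le2AH^4\kappa^2/\varepsilon^2$ for $\varepsilon\in(0,1)$.
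- *(c) A persistent distractor.* Let $A=2$ and $H=3$. The second state is a uniform $e\in[m]$, and action $a$ leads from $e$ to $(e,a)$. Each $\mathcal D_h(P)$ is dominated by a measure of mass at most 2, so the MDP is coverable. Nevertheless, $n^{\rm det}(P,1/4)\ge m/2$.

## 3. Deterministic Masks

**Lower Bound.** The next theorem applies to every kernel. We state it as an upper bound on the rank in terms of the sample complexity.

**Theorem 3.1** (Lower Bound – Learnability Forces Low Rank). *Let $P$ be any kernel, $\varepsilon>0$, and $0<\zeta\le1/2$. Let $n_1\ge n^{\rm det}(P,\varepsilon)$ and $n_2\ge n^{\rm det}(P,\zeta)$ be integers. If*
$$\zeta\sqrt{2\ln(1/\zeta)}\le\frac{\varepsilon}{54A(n_1+1)},$$
*then*
$$r(P,5H\varepsilon)\le\frac{2H(2n_2+3)^2}{\zeta^2}.$$

*Proof Sketch.* The proof is in Appendix C. A successful learner must visit every set that some policy reaches with noticeable probability. Hence a multiple of its own sampling law nearly dominates all reachable distributions.

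Next, we draw a mask by rounding a Gaussian field whose variance is spread over many directions. The learner receives one bit per episode, too little to correlate with this mask. Since the learner is nearly optimal, the effects of the actions cannot correlate with the mask either.

This bounds the value of a semidefinite program over covariances. Its dual solution provides a low-dimensional space that approximates the effects, and Eq. (1) completes an induction over stages. ∎

## 4. Independent Availability

**Algorithm.** Generic methods for misspecified linear models amplify an approximation error $\varepsilon$ to $\sqrt{r_\varepsilon}\,\varepsilon$ (Du et al., 2020; Lattimore et al., 2020). This quantity need not vanish when the rank is only polynomial in $1/\varepsilon$. We therefore use the rank at two scales. A coarse scale $\varepsilon$ controls exploration, and a fine scale $\zeta$ controls estimation.

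Fix $\zeta\in(0,1)$ and $\lambda\in[1,K]$, and set
$$L=3r_\zeta\ln(5/\zeta)+\ln(4HK^2|\mathcal P|^2),\qquad L'=\ln(3HK|\mathcal P|),\qquad\beta=L+K\zeta .$$
For every $P'\in\mathcal P$ and $h\in[H]$, Lemma D.1 provides two sets of size at most $(5/\zeta)^{r_\zeta}$:

- a $3\zeta$-net $\mathcal N_h(P')\subseteq\mathcal D_h(P')$ in $\ell_1$;
- a set $\mathcal V_h(P')\subseteq[0,1]^{\mathcal S}$ in which every $V\in[0,1]^{\mathcal S}$ has a *representative* $V'$, meaning that $|d\cdot(V-V')|\le3\zeta$ for all $d\in\mathcal D_h(P')$.

Let $\mathcal N_h=\bigcup_{P'}\mathcal N_h(P')$ and $\mathcal V_{H+1}(P')=\{0\}$. The algorithm divides the rewards by $H$ and uses the backup
$$\mathcal T_h^{P'}V(s,\mathcal B)=\max_{a\in\mathcal B}\big[R_h(s,a)/H+P'_h(\cdot|s,a)\cdot V\big]\in[0,2].$$
For nonnegative measures $d,\nu,q,q'$, define
$$w_{d,\nu}=\frac{\lambda d}{\nu+\lambda d},\qquad\Gamma(d,\nu)=d\cdot w_{d,\nu},\qquad\psi_{q,q'}=\frac{q-q'}{q+q'}.$$
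The function $w_{d,\nu}/\lambda$ is a clipped importance weight. The number $\Gamma(d,\nu)$ measures the mass of $d$ that data with intensity $\nu$ fail to cover.

> **Algorithm 1: Occupancy-Weighted UCB (`OW-UCB`).** In each episode $k\in[K]$:
>
> 1. Let $\Lambda_{k,h}(P')=\sum_{j<k}\ln P'_h(s_{j,h+1}|s_{j,h},a_{j,h})$. Let $\mathcal P_k$ contain the kernels with $\Lambda_{k,h}(P')\ge\max_{\mathcal P}\Lambda_{k,h}-2L'$ for all $h<H$.
> 2. For each $h$, find $q\in\mathcal N_h$ such that, for all $q'\in\mathcal N_h$,
> $$\Big|\sum_{j<k}\psi_{q,q'}(s_{j,h})-(k-1)\,q\cdot\psi_{q,q'}\Big|\le\frac{k-1}2\,q\cdot\psi_{q,q'}^2+5\beta.\tag{2}$$
> Set $\hat\nu_{k,h}=(k-1)q$ and $b_{k,h}(d)=6\Gamma(d,\hat\nu_{k,h})+100\beta/\lambda$.
> 3. Choose $P^k\in\mathcal P_k$ and $V_{k,h}\in\mathcal V_h(P^k)$ to maximize $V_{k,1}(\bar s)$, subject to
> $$d\cdot V_{k,h}\le\frac1\lambda\sum_{j<k}w_{d,\hat\nu_{k,h}}(s_{j,h})\,\mathcal T_h^{P^k}V_{k,h+1}(s_{j,h},\mathcal A_{j,h})+b_{k,h}(d)\tag{3}$$
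> for all $h\in[H]$ and $d\in\mathcal N_h(P^k)$.
> 4. At stage $h$, play an action attaining $\mathcal T_h^{P^k}V_{k,h+1}(s_{k,h},\mathcal A_{k,h})$.
>
> If a step has no solution, play a fixed policy.

Step 2 is needed even for a known kernel, because the law of the data depends on the unknown availability.

**Theorem 4.1** (Upper Bound – Independent Availability). *For every $P\in\mathcal P$, every independent availability law, and every $\varepsilon\in(0,1)$, `OW-UCB` satisfies*
$$\mathbb E[R_{\rm PS}(K)]\le cH^2\Big(\lambda r_\varepsilon\ln\Big(1+\frac K\lambda\Big)+\frac{K\beta}\lambda+K\varepsilon\Big)+cH^3\Big(\sqrt{Ar_\varepsilon KL'\ln(3K)}+K\varepsilon\Big).$$
*The second term is absent when $|\mathcal P|=1$. In particular, suitable $\zeta$ and $\lambda$ give*
$$\mathbb E[R_{\rm PS}(K)]\le\widetilde{\mathcal O}\Big(H^2r_0\sqrt K+H^3\sqrt{Ar_0K\ln|\mathcal P|}\Big).$$

*Proof Sketch.* The proof is in Appendix D. Step 2 estimates the intensity of the data, so that the sum in Eq. (3) estimates the average backup under $d$ up to the bonus. The representatives of the optimal value functions are feasible, which gives optimism. The regret then reduces to the total uncovered mass of the distributions actually played. A dominating measure of mass $2r_\varepsilon$ controls this sum. ∎

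For a known kernel, the bound contains neither $S$ nor $A$.

**Characterization.** We can now state the main result.

**Theorem 4.2** (Characterization – Deterministic and Independent Availability). *Let $\mathcal P$ be any finite class of kernels, $D\ge AH+\ln|\mathcal P|$, and $p\ge1$. Each inequality below is understood to hold for all $\varepsilon\in(0,1)$.*

1. *If $n^{\rm det}(\mathcal P,\varepsilon)\le(D/\varepsilon)^p$, then $r_\varepsilon\le(D/\varepsilon)^{cp^2}$.*
2. *If $r_\varepsilon\le(D/\varepsilon)^p$, then $n^{\rm ind}(\mathcal P,\varepsilon)\le(D/\varepsilon)^{cp^2}$.*

*Since $n^{\rm det}\le n^{\rm ind}$, if one of $n^{\rm det}$, $n^{\rm ind}$, and the occupancy rank is polynomial in $D/\varepsilon$, then all three are.*

*Proof.* Fix a target accuracy $\varepsilon_0\in(0,1)$, and let $x=D/\varepsilon_0\ge4$.

For part 1, a learner for $\mathcal P$ is also a learner for each $P\in\mathcal P$. Apply Theorem 3.1 with
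$$\varepsilon=\frac{\varepsilon_0}{5H},\quad n_1=n^{\rm det}(\mathcal P,\varepsilon),\quad\zeta=\Big(\frac{\varepsilon}{54A(n_1+1)}\Big)^2,\quad n_2=n^{\rm det}(\mathcal P,\zeta).$$
Its hypothesis holds because $2\zeta\ln(1/\zeta)\le1$. Moreover, $1/\zeta\le x^{cp}$ and $n_2\le x^{cp^2}$.

For part 2, let $\theta=(\varepsilon/r_\varepsilon)^2$, $\zeta=\theta\varepsilon$, and $\lambda=\theta K$. Since $\ln(1+y)\le\sqrt y$, we have $\lambda r_\varepsilon\ln(1+K/\lambda)\le K\varepsilon$. If $K\ge L/\zeta$, then $\lambda\ge1$ and $\beta/\lambda\le2\varepsilon$. Also, $r_\varepsilon/\varepsilon^2\le1/\zeta$. Theorem 4.1 therefore bounds the average regret by $cH^3\varepsilon$ for some
$$K=\widetilde{\mathcal O}\big((r_\zeta+A\ln|\mathcal P|)/\zeta\big).$$
Return the policy of a uniformly chosen episode, and take $\varepsilon=\varepsilon_0/(cH^3)$. Then $1/\zeta\le x^{cp}$ and $K\le x^{cp^2}$. ∎

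## 5. Markovian Availability

When availability may depend on the previous state and action, low rank is no longer enough. Let the *effective support* $\operatorname{es}(P,\varepsilon)$ be the least $m$ such that, for each $h<H$, some set of at most $m$ states has probability at least $1-\varepsilon$ under every $d\in\mathcal D_h(P)$.

**Theorem 5.1** (Characterization – Markovian Availability). *For every known kernel $P$ and every $\varepsilon\in(0,1)$,*
$$\operatorname{es}(P,5\varepsilon)\le\frac{2\,(n^{\rm Markov}(P,\varepsilon)+1)^2}{\varepsilon},\qquad n^{\rm Markov}(P,3H^2\varepsilon)\le\operatorname{poly}\big(\operatorname{es}(P,\varepsilon),2^A,H,1/\varepsilon\big).$$

*Proof.* For the first bound, let $n=n^{\rm Markov}(P,\varepsilon)$, fix $h<H$, and take $\nu$ from Lemma C.1. Call a state *light* if $2(n+1)\nu(s)\le\varepsilon/(n+1)$. At most $2(n+1)^2/\varepsilon$ states are not light.

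Reward only $a^+$ at stage $h+1$, with reward 1. At that stage the available set is $\{a^+\}$ or $\{a^-\}$, and at other stages it is $\mathcal A$. If $s_h$ is not light, a fair coin selects the set. If $s_h$ is light, the set is $\{a^+\}$ exactly when $a_h=\alpha(s_h)$. The actions $\alpha(s)\in\{a^+,a^-\}$ are drawn independently and uniformly before learning starts.

The optimal value is $\frac12+\frac12\max_{d\in\mathcal D_h(P)}d(\text{light})$. The learner visits at most $n$ light states at stage $h$. By Lemma C.1, they have total probability at most $3\varepsilon$ under any policy. At the other light states, $\alpha$ is still uniform given the data. The learner's expected value is thus at most $\frac12+\frac32\varepsilon$, which forces $\max_d d(\text{light})\le5\varepsilon$.

For the second bound, use the pairs (state, available set) as states. Send the process to a zero-reward sink when it leaves the effective support at a stage $h<H$. Replace the last state by its best available reward, rounded down to a multiple of $\varepsilon$.

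This gives a tabular MDP with at most $2^A\operatorname{es}(P,\varepsilon)+1/\varepsilon+2$ states per stage. Its optimal value is lower by at most $H^2\varepsilon+\varepsilon$, and its policies do at least as well in the original problem. `UCBVI` (Azar et al., 2017) has regret $\widetilde{\mathcal O}(\sqrt K)$ times a polynomial in the numbers of states, actions, and stages. It therefore yields an $\varepsilon$-optimal policy, in expectation, after polynomially many episodes. ∎

For instance, if $H\ge3$ and every transition is uniform on $\mathcal S$, the rank is 1 but the effective support is of order $S$. Independent and Markovian availability are thus separated already for $A=2$.

## 6. Discussion and Conclusions

Table 1 summarizes the results.

| Availability | Polynomially learnable if and only if | Necessity | Sufficiency |
|---|---|---|---|
| Deterministic or independent (finite class of kernels) | the occupancy rank is polynomial | Theorem 3.1 | Theorem 4.1 |
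| Markovian (known kernel, fixed $A$) | the effective support is polynomial | Theorem 5.1 | Theorem 5.1 |

*Table 1. Per-stage disclosure with known, worst-case rewards and an unknown availability law.*

**Disclosure Time.** With a known kernel and per-episode disclosure, planning gives zero regret. Example 1(c) shows that per-stage disclosure can require $\Omega(S)$ episodes for the same kernel. The agreement between the two protocols in the tabular, independent case does not extend to large state spaces.

**Future Works.** Our equivalence is polynomial, and we have not optimized its exponents. An $r$-armed Bernoulli bandit is a rank-$r$ instance with a known kernel, so regret $\Omega(\sqrt{rK})$ is unavoidable for $K\ge r\ge2$ (Auer et al., 2002). The gap to $r\sqrt K$ remains open. So do computational efficiency and a characterization for exponentially large action spaces.

## A. Examples

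The following observation is also used in Appendix C.

**Lemma A.1.** *Suppose that, at each stage, every possible value of the sum in Eq. (1) is within $\eta$ in $\ell_1$ of a fixed space of dimension at most $q$, where $q\ge1$. Then $r(P,H\eta)\le Hq$.*

*Proof.* Let $U_1$ be spanned by the point mass at $\bar s$. Let $U_{h+1}$ be the sum of $U_hP_h^+$ and the given space. Since $P_h^+$ does not increase $\ell_1$ norms, each stage adds at most $\eta$ to the error and $q$ to the dimension. ∎

**Example 1(a).** Apply Lemma A.1 with $\eta=0$.

**Example 1(b).** Let $m_1$ be the point mass at $\bar s$, and let $m_{h+1}=m_hP_h^++\mu_h$. By Eq. (1), $m_h$ dominates $\mathcal D_h(P)$, and its mass is at most $H\kappa$.

The matrix $G$ with entries $\sqrt{m_h(s)}\,\Delta_{s,a}(s')/\sqrt{\mu_h(s')}$ has squared Frobenius norm at most $2AH\kappa$. The sum in Eq. (1) equals $(y^\top G)\sqrt{\mu_h}$, where $y(s,a)=d_h(s)\pi(a|s)/\sqrt{m_h(s)}$ and $\|y\|_2\le1$. Discarding the singular values of $G$ below $\tau$ leaves rank at most $2AH\kappa/\tau^2$. It changes the sum by at most $\tau\sqrt\kappa$ in $\ell_1$. Take $\tau=\varepsilon/(H\sqrt\kappa)$ and apply Lemma A.1.

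**Example 1(c).** Reward only $a^+$ at stage 3, with reward 1. For each $e$ independently, assign $\{a^+\}$ to a uniformly chosen one of its two successors and $\{a^-\}$ to the other. The optimal value is 1. After $n$ episodes, at least $m-n$ values of $e$ are unseen. The expected suboptimality is therefore at least $\frac12(1-n/m)$.

## B. Related Works

**Sleeping Problems.** Kleinberg et al. (2010) study sleeping bandits, and Boutilier et al. (2018) study MDPs with stochastic action sets. Our model is that of Drago et al. (2025). Chen and Zhang (2026) sharpen the tabular bounds for episode-dependent action sets.

**Sufficient Conditions.** A linear MDP (Jin et al., 2020) remains linear when an independent available set is appended to the state, so that special case is within reach of existing methods. Low-dimensional occupancies appear as a sufficient condition in Du et al. (2021), together with a realizable value class, and in Huang et al. (2023) for low-rank MDPs.

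The algorithm closest to ours is that of Amortila et al. (2024), who combine optimism with clipped density ratios, given realizable value and ratio classes. We borrow this combination and the potential argument of Xie et al. (2023). Here no value class is supplied, and the representatives we construct need not approximate $V^*$ pointwise. Step 2 follows the testing approach to density estimation (Birgé, 2006).

**Necessary Conditions.** Foster et al. (2021) give lower bounds for general model classes through the decision-estimation coefficient. Jia et al. (2023) ask which policy classes are learnable under arbitrary dynamics. Related one-step problems are studied by Eldowa et al. (2024) and Hu et al. (2022). We know of no earlier result that derives low rank of the dynamics from learnability.

The counting step in our proof goes back to Benedek and Itai (1991). The pairing of a Gaussian prior with a semidefinite dual is in the spirit of Grothendieck factorization (Pisier, 2012) and of Juditsky and Nemirovski (2018).

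## C. Proof of the Lower Bound

We fix $P$ and write $\mathcal D_h=\mathcal D_h(P)$. A variable $Z$ is *$v$-subgaussian* if $\mathbb Ee^{tZ}\le e^{vt^2/2}$ for all $t$. We use three standard facts (Boucheron et al., 2013):

- A centered $\sigma$-Lipschitz function of a standard Gaussian vector is $\sigma^2$-subgaussian.
- A centered variable with range of length $2y$ is $y^2$-subgaussian.
- The expected maximum of $N$ variables, each $v$-subgaussian, is at most $\sqrt{2v\ln N}$.

### C.1. Domination

**Lemma C.1.** *Let $n\ge n^{\rm det}(P,\varepsilon)$. For each $h$, there is $\nu\in\mathcal D_h$ such that $\|(d-2(n+1)\nu)_+\|_1\le2\varepsilon$ for all $d\in\mathcal D_h$.*

*Proof.* Reward only $a^+$ at stage $h$, with reward 1. For $E\subseteq\mathcal S$, consider the mask that offers $\{a^+\}$ on $E$ and $\{a^-\}$ outside $E$ at stage $h$, and offers $\mathcal A$ at other stages. A policy with stage-$h$ law $d$ has value $d(E)$.

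Run the learner with $E=\emptyset$. Let $d_1,\dots,d_n$ be the marginal laws of the stage-$h$ states in its episodes. Let $d_{n+1}$ be the expected stage-$h$ law of its output. Their average $\nu$ lies in $\mathcal D_h$.

Given $d\in\mathcal D_h$, take $E=\{d>2(n+1)\nu\}$. With shared randomness, the runs for $E$ and $\emptyset$ coincide unless the latter visits $E$ at stage $h$. The expected value of the output for $E$ is therefore at most
$$\sum_{k\le n+1}d_k(E)=(n+1)\nu(E)\le d(E)/2.$$
The optimal value is at least $d(E)$, so $d(E)\le2\varepsilon$. ∎

### C.2. Random Masks

Fix $h<H$ and $\rho\in\mathcal D_h$. Index state-action pairs by $i=(s,a)$, and let $\omega_i=\rho(s)/A$. Set
$$\kappa=2n_2+3,\qquad\sigma^2=\zeta^2/\kappa,\qquad\ell=\sqrt{2\ln(1/\zeta)}\ge1.$$
Apply Lemma C.1 at stage $h+1$ with accuracy $\zeta$, and let $m(s)=2(n_2+1)\nu(s)+1/S$. Then $m>0$, its mass is $\kappa$, and
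$$\|(d-m)_+\|_1\le2\zeta\qquad\text{for all }d\in\mathcal D_{h+1}.\tag{4}$$

Call a state *light* if $m(s)\le\sigma^2$, and *heavy* otherwise. There are at most $\kappa/\sigma^2$ heavy states. The matrices below are indexed by the light states. The row vector $\Delta_i$ is restricted to those states when it multiplies such a matrix. With $M=\operatorname{diag}(m)$, define
$$\mathcal X=\{X\succeq0:\ X_{ss}\le1\text{ for all }s,\quad X\preceq\sigma^2M^{-1}\}.$$

**Lemma C.2.** *Every $X\in\mathcal X$ satisfies $\sum_i\omega_i\sqrt{\Delta_iX\Delta_i^\top}\le18\ell\zeta$.*

*Proof.* **Construction of the instance.** Let $g=X^{1/2}\xi$, where $\xi$ is standard Gaussian. Let $u$ be $g/\ell$ clipped to $[-1,1]$. Given $g$, draw independent signs $z(s)$ with means $u(s)$ at the light states. Set $u=z=0$ at the heavy states.

Only stage $h+1$ is rewarded. The reward is $\mathbb 1\{a=a^+\}$ at light states and $1/2$ at heavy states. The mask at that stage is $\{a^+\}$ where $z=1$, and $\{a^-\}$ elsewhere. All actions are available at other stages. A policy with stage-$(h+1)$ law $d$ has value $\frac12+\frac12d\cdot z$.

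**The learner gains little.** Fix $d\in\mathcal D_{h+1}$ and let $d'=d\wedge m$. Every $y$ with $|y|\le d'$ satisfies
$$y^\top Xy\le\sigma^2\sum_sd'(s)^2/m(s)\le\sigma^2.$$
Clipping is 1-Lipschitz, so $\xi\mapsto d'\cdot u$ is $\sigma$-Lipschitz. It is centered by symmetry, and hence $\sigma^2$-subgaussian. Given $g$, the variable $d'\cdot(z-u)$ is also $\sigma^2$-subgaussian, because $\sum_{s\text{ light}}d'(s)^2\le\sigma^2$. Thus $d'\cdot z$ is $2\sigma^2$-subgaussian.

Condition on the learner's coins and on the random numbers that generate the transitions. These are independent of $z$. Each episode then reveals one bit, namely the set offered at stage $h+1$. The output therefore belongs to a list of at most $2^{n_2}$ policies that does not depend on $z$. By Eq. (4), its stage-$(h+1)$ law $\hat d$ satisfies
$$\mathbb E[\hat d\cdot z]\le2\zeta+\sqrt{4\sigma^2n_2\ln2}\le4\zeta .$$

**The effects gain little.** The learner is $\zeta$-optimal, so $\mathbb E\max_{d\in\mathcal D_{h+1}}d\cdot z\le6\zeta$. A policy can reach $\rho$ and then choose any action in each state. Since $z$ and $-z$ have the same law,
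$$\sum_i\omega_i\,\mathbb E|\Delta_i\cdot z|\le\mathbb E\Big[\max_d d\cdot z-\min_d d\cdot z\Big]\le12\zeta .$$
Each $g(s)$ has variance at most 1, so $\mathbb E(|g(s)|-\ell)_+\le e^{-\ell^2/2}=\zeta$. Using Jensen's inequality and $\|\Delta_i\|_1\le2$, we get
$$\mathbb E|\Delta_i\cdot z|\ge\mathbb E|\Delta_i\cdot u|\ge\frac1\ell\Big(\sqrt{\tfrac2\pi\Delta_iX\Delta_i^\top}-2\zeta\Big).$$
The sum in the statement is therefore at most $\sqrt{\pi/2}\,(12\ell+2)\zeta\le18\ell\zeta$. ∎

### C.3. From Duality to Low Rank

**Lemma C.3.** *There are vectors $\widetilde\Delta_i\in\mathbb R^{\mathcal S}$ spanning at most $2\kappa^2/\zeta^2$ dimensions such that*
$$\sum_i\omega_i|(\Delta_i-\widetilde\Delta_i)\cdot v|\le27\ell\zeta\qquad\text{for all }v\in[-1,1]^{\mathcal S}.$$

*Proof.* If there are no light states, take $\widetilde\Delta_i=\Delta_i$. Otherwise, let $X^*$ maximize $\sum_i\omega_i\sqrt{\zeta^2+\Delta_iX\Delta_i^\top}$ over the compact convex set $\mathcal X$. Define
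$$t_i=\sqrt{\zeta^2+\Delta_iX^*\Delta_i^\top},\qquad Q=\sum_i\frac{\omega_i}{t_i}\Delta_i^\top\Delta_i,\qquad\delta=19\ell\zeta .$$
Lemma C.2 gives $\sum_i\omega_it_i\le\delta$. By first-order optimality, every $X\in\mathcal X$ satisfies
$$\operatorname{tr}(QX)\le\operatorname{tr}(QX^*)\le\sum_i\omega_it_i\le\delta .$$

A small multiple of the identity is strictly feasible for $\mathcal X$. Semidefinite duality therefore provides $y\ge0$ and $Y\succeq0$ with
$$Q\preceq\operatorname{diag}(y)+Y,\qquad\sum_sy(s)+\sigma^2\operatorname{tr}(M^{-1}Y)\le\delta .$$
The matrix $M^{-1/2}YM^{-1/2}$ has trace at most $\delta/\sigma^2$. Hence at most $\kappa/\sigma^2$ of its eigenvalues exceed $\delta/\kappa$. It follows that $Y\preceq(\delta/\kappa)M+Y_1$ for some $Y_1\succeq0$ of rank at most $\kappa/\sigma^2$.

Let $W=\operatorname{diag}(y)+(\delta/\kappa)M$. This matrix is diagonal and positive definite, with trace at most $2\delta$, and $Q\preceq W+Y_1$. Let $\Pi$ be the projection onto $\ker Y_1$ that is orthogonal for the inner product defined by $W$. For $|v|\le1$,
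$$(\Pi v)^\top Q\,\Pi v\le(\Pi v)^\top W\,\Pi v\le v^\top Wv\le2\delta .$$

Define $\widetilde\Delta_i$ as $\Delta_i$ on the heavy states and as $\Delta_i(I-\Pi)$ on the light states. These vectors span at most $2\kappa/\sigma^2=2\kappa^2/\zeta^2$ dimensions. By the Cauchy–Schwarz inequality,
$$\sum_i\omega_i|\Delta_i\Pi v|\le\Big(\sum_i\omega_it_i\Big)^{1/2}\big((\Pi v)^\top Q\,\Pi v\big)^{1/2}\le\sqrt2\,\delta\le27\ell\zeta .\qquad∎$$

### C.4. Proof of Theorem 3.1

Fix $h<H$. Let $\rho$ be the distribution given by Lemma C.1 at stage $h$, with accuracy $\varepsilon$ and $n=n_1$. Apply Lemma C.3 to $\rho$.

In the sum of Eq. (1), replace $d_h$ by $d_h\wedge2(n_1+1)\rho$. This changes the sum by at most $4\varepsilon$ in $\ell_1$. The new sum has the form $\sum_i\omega_i\gamma_i\Delta_i$ with $0\le\gamma_i\le2A(n_1+1)$. By Lemma C.3 and the duality of $\ell_1$ and $\ell_\infty$,
$$\Big\|\sum_i\omega_i\gamma_i(\Delta_i-\widetilde\Delta_i)\Big\|_1\le54A(n_1+1)\ell\zeta\le\varepsilon .$$
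Lemma A.1 with $\eta=5\varepsilon$ and $q=2\kappa^2/\zeta^2$ concludes the proof. ∎

## D. Proof of Theorem 4.1

### D.1. Notation

In this appendix, rewards and values are divided by $H$. Let $\mathbb E_j$ denote expectation given the episodes before $j$, and let $d_{j,h}$ be the corresponding conditional law of $s_{j,h}$. Set
$$\nu_{k,h}=\sum_{j<k}d_{j,h},\qquad\overline{\mathcal T}{}_h^{P'}V(s)=\mathbb E_{\mathcal B\sim C_h(\cdot|s)}\mathcal T_h^{P'}V(s,\mathcal B).$$
Let $\tau_h^{P'}(s,a)\in[0,1]$ be the total variation distance between $P'_h(\cdot|s,a)$ and $P_h(\cdot|s,a)$.

Maximizing state by state shows that
$$\Gamma(d,\nu)=\max_{w\in[0,1]^{\mathcal S}}\big[d\cdot(2w-w^2)-\nu\cdot w^2/\lambda\big].\tag{5}$$
In particular, $\Gamma$ is nonincreasing in $\nu$ and 1-Lipschitz in $d$ for the $\ell_1$ norm.

### D.2. High-Probability Events

Let $f_j=f(s_{j,h},\mathcal A_{j,h})$ for a fixed function with $|f|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the processes $\exp\sum_j[\pm\frac12(f_j-\mathbb E_jf_j)-\frac14\mathbb E_jf_j^2]$ are supermartingales. Thus, with probability at least $1-2e^{-L}$,
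$$\Big|\sum_{j<k}(f_j-\mathbb E_jf_j)\Big|\le\frac12\sum_{j<k}\mathbb E_jf_j^2+2L.\tag{6}$$
For each $(k,h)$, we require Eq. (6) for all functions $\psi_{q,q'}$ and $\frac12w_{d,(k-1)q}\mathcal T_h^{P'}V$, where $q,q'\in\mathcal N_h$, $P'\in\mathcal P$, $d\in\mathcal N_h(P')$, and $V\in\mathcal V_{h+1}(P')$. There are at most $2|\mathcal P|^2(5/\zeta)^{3r_\zeta}$ such functions. The total failure probability is at most $1/K$.

Next, $\sum_{s'}\sqrt{P_h(s'|s,a)P'_h(s'|s,a)}\le1-\frac12\tau_h^{P'}(s,a)^2$. Hence the exponential of half the left side of Eq. (7) is a supermartingale in $k$. By Ville's inequality, with probability at least $1-1/K$, for all $k$, $h<H$, and $P'$,
$$\Lambda_{k,h}(P')-\Lambda_{k,h}(P)+\sum_{j<k}\mathbb E_j\tau_h^{P'}(s_{j,h},a_{j,h})^2\le2L'.\tag{7}$$
On this event $P\in\mathcal P_k$, and the last sum is at most $4L'$ for every $P'\in\mathcal P_k$.

We work on the intersection of these two events.

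### D.3. Technical Lemmas

**Lemma D.1** (Geometry). *Let $\mathcal D$ be a set of distributions within $\eta\in(0,1)$, in $\ell_1$, of a space $U$ of dimension $r$. Then:*

1. *Some measure $\mu$ of mass at most $2r$ satisfies $\|(d-\mu)_+\|_1\le\eta$ for all $d\in\mathcal D$.*
2. *$\mathcal D$ contains a $3\eta$-net of size at most $(5/\eta)^r$.*
3. *Some subset of $[0,1]^{\mathcal S}$ of size at most $(5/\eta)^r$ contains, for each $V\in[0,1]^{\mathcal S}$, a function $V'$ with $\sup_{d\in\mathcal D}|d\cdot(V-V')|\le3\eta$.*

*Proof.* Each $d$ has an approximant $u_d\in U$ with $\|u_d\|_1\le2$.

For part 1, take an Auerbach basis $e_1,\dots,e_r$ of $U$, that is, unit vectors whose coordinate functionals have norm 1. Then $|u_d|\le\mu:=2\sum_i|e_i|$.

For part 2, take a maximal subset of $\mathcal D$ with pairwise distances above $3\eta$. Its approximants are $\eta$-separated in a ball of radius 2. By a volume comparison, there are at most $(1+4/\eta)^r$ of them.

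For part 3, each $V$ defines a functional of norm at most 1 on $U$. Take a maximal family that is $\eta$-separated in the dual norm of $U$. It has at most $(1+2/\eta)^r$ members. The member $V'$ nearest to $V$ satisfies $|d\cdot(V-V')|\le\eta+|u_d\cdot(V-V')|\le3\eta$. ∎

**Lemma D.2** (Intensity Estimate). *Step 2 has a solution. With $\nu=\nu_{k,h}$ and $\hat\nu=\hat\nu_{k,h}$, every $w\in[0,1]^{\mathcal S}$ satisfies*
$$|\nu-\hat\nu|\cdot w\le\hat\nu\cdot w^2+30\beta,\qquad\nu\cdot w^2\le2\hat\nu\cdot w^2+30\beta.\tag{8}$$
*Moreover, $\Gamma(d,\hat\nu)\le2\Gamma(d,\nu)+15\beta/\lambda$ for every $d$.*

*Proof.* The case $k=1$ is trivial. Otherwise, let $n=k-1$. By convexity $\nu/n\in\mathcal D_h(P)$, so some $q^*\in\mathcal N_h$ has $\|\nu-nq^*\|_1\le3n\zeta$. By Eq. (6), $q^*$ satisfies Eq. (2), because $2L+\frac92n\zeta\le5\beta$.

Let $q$ be the selected point and $\psi=\psi_{q,q^*}$. Then
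$$\chi:=\sum_s\frac{(q-q^*)^2}{q+q^*}=(q-q^*)\cdot\psi=(q+q^*)\cdot\psi^2 .$$
Applying Eq. (2) to both $q$ and $q^*$ gives $n\chi\le n\chi/2+10\beta$. Hence $n\chi\le20\beta$.

For $x,y\ge0$ and $w\in[0,1]$, we have $|x-y|w\le\frac14(x+y)w^2+\frac{(x-y)^2}{x+y}$ and $(x+y)w^2\le2yw^2+|x-y|w$. Together they give
$$|x-y|w\le\tfrac23yw^2+\tfrac43\frac{(x-y)^2}{x+y}.$$
Sum over states with $x=nq^*$ and $y=nq$, and add $3n\zeta\le3\beta$. This proves the first inequality of Eq. (8). The second follows from $w^2\le w$.

Finally, inserting the second inequality in Eq. (5) gives $\Gamma(d,\hat\nu)\le\Gamma(d,\nu/2)+15\beta/\lambda$, and $\Gamma(d,\nu/2)\le2\Gamma(d,\nu)$. ∎

**Lemma D.3** (Backup Estimate). *For all $P'\in\mathcal P$, $d\in\mathcal N_h(P')$, and $V\in\mathcal V_{h+1}(P')$,*
$$\Big|\frac1\lambda\sum_{j<k}w_{d,\hat\nu_{k,h}}(s_{j,h})\,\mathcal T_h^{P'}V(s_{j,h},\mathcal A_{j,h})-d\cdot\overline{\mathcal T}{}_h^{P'}V\Big|\le b_{k,h}(d)-6\zeta .$$

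*Proof.* Write $w=w_{d,\hat\nu}$, $\Gamma=\Gamma(d,\hat\nu)$, $f=\frac12\mathcal T_h^{P'}V$, and $\bar f=\frac12\overline{\mathcal T}{}_h^{P'}V$. The identity $\hat\nu w=\lambda d(1-w)$ gives
$$\hat\nu\cdot w^2\le\lambda\Gamma,\qquad|\hat\nu\cdot(w\bar f)-\lambda d\cdot\bar f|\le\lambda\Gamma .$$
Eqs. (6) and (8) then give
$$\Big|\sum_{j<k}(wf)(s_{j,h},\mathcal A_{j,h})-\nu\cdot(w\bar f)\Big|\le\lambda\Gamma+17\beta,\qquad|(\nu-\hat\nu)\cdot(w\bar f)|\le\lambda\Gamma+30\beta .$$
The error in the statement is thus at most $6\Gamma+94\beta/\lambda$. To conclude, note that $\zeta\le\beta/\lambda$ because $\lambda\le K$. ∎

**Lemma D.4** (Optimism). *Step 3 has a solution, and $V_{k,1}(\bar s)\ge V_1^*(\bar s)-3\zeta$.*

*Proof.* Let $V'_h\in\mathcal V_h(P)$ represent $V_h^*$. Given $d\in\mathcal N_h(P)$, let $d^+\in\mathcal D_{h+1}(P)$ be the law reached from $d$ by one step of the optimal policy. Let $\bar R$ be the expected reward of that step. Then
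$$d\cdot V'_h\le\bar R+d^+\cdot V^*_{h+1}+3\zeta\le\bar R+d^+\cdot V'_{h+1}+6\zeta\le d\cdot\overline{\mathcal T}{}_h^{P}V'_{h+1}+6\zeta .$$
For $h=H$, the terms with $d^+$ are absent. By Lemma D.3, the pair $(P,V')$ satisfies Eq. (3). Also, $V'_1(\bar s)\ge V_1^*(\bar s)-3\zeta$. ∎

**Lemma D.5** (Potential). *Let $d_1,\dots,d_K$ be distributions on a finite set with $\|(d_k-\mu)_+\|_1\le\varepsilon$, and let $\lambda\ge1$. Then*
$$\sum_k\Gamma\Big(d_k,\sum_{j<k}d_j\Big)\le K\varepsilon+2\lambda\|\mu\|_1\ln(1+K/\lambda).$$

*Proof.* By Eq. (5), replacing every $d_k$ by $d_k\wedge\mu$ lowers the sum by at most $K\varepsilon$. After this replacement, fix a point with $\mu(s)>0$. Let $x_k=d_k(s)/\mu(s)\le1$ and $X_k=\sum_{j<k}x_j$. Its contribution, divided by $\lambda\mu(s)$, is
$$\sum_k\frac{x_k^2}{X_k+\lambda x_k}\le\sum_k\frac{x_k}{X_k+\lambda}\le2\sum_k\ln\frac{X_{k+1}+\lambda}{X_k+\lambda}\le2\ln(1+K/\lambda).\qquad∎$$

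### D.4. Regret Bound

Let $d'_{k,h}\in\mathcal D_h(P^k)$ be the stage-$h$ law of $\pi_k$ under the kernel $P^k$ and the true availability. Let $J'_k$ be the value of $\pi_k$ in that model. Since $\pi_k$ is greedy, telescoping gives
$$V_{k,1}(\bar s)-J'_k=\sum_hd'_{k,h}\cdot\big(V_{k,h}-\overline{\mathcal T}{}_h^{P^k}V_{k,h+1}\big).$$
Choose $d''_{k,h}\in\mathcal N_h(P^k)$ within $3\zeta$ of $d'_{k,h}$. By Eq. (3) and Lemma D.3, the $h$-th summand is at most $6\zeta+2b_{k,h}(d''_{k,h})$.

Set $e_k=\sum_{h<H}\mathbb E_k\tau_h^{P^k}(s_{k,h},a_{k,h})$. Coupling the two models step by step shows that
$$|J'_k-V_1^{\pi_k}(\bar s)|\le e_k,\qquad\|d'_{k,h}-d_{k,h}\|_1\le2e_k.$$
Combining Lemmas D.2 and D.4, the Lipschitz property of $\Gamma$, and $\zeta\le\beta/\lambda$, we obtain
$$V_1^*(\bar s)-V_1^{\pi_k}(\bar s)\le c\sum_h\Big(\Gamma(d_{k,h},\nu_{k,h})+\frac\beta\lambda+e_k\Big).\tag{9}$$
Lemmas D.1 and D.5 at scale $\varepsilon$ give
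$$\sum_k\Gamma(d_{k,h},\nu_{k,h})\le K\varepsilon+4\lambda r_\varepsilon\ln(1+K/\lambda).$$

If $|\mathcal P|=1$, then $e_k=0$. Otherwise, consider the state-action laws. They satisfy the hypothesis of Lemma D.5 with the measure $(s,a)\mapsto\mu(s)$, whose mass is at most $2Ar_\varepsilon$. Apply Eq. (5) to these laws with any parameter $\lambda'\ge1$ and $w=\tau_h^{P^k}$. Using $w\le2w-w^2$ and Eq. (7), we get
$$\sum_k\mathbb E_k\tau_h^{P^k}(s_{k,h},a_{k,h})\le K\varepsilon+4\lambda'Ar_\varepsilon\ln(3K)+\frac{4KL'}{\lambda'}.$$
Take $\lambda'=\sqrt{KL'/(Ar_\varepsilon\ln(3K))}$. If this is below 1, the bound of the theorem exceeds $HK$ and holds trivially.

Sum Eq. (9) over episodes and multiply by $H$ to restore the reward scale. The failure events add at most $2H$ to the expected regret. This proves the first claim.

For the second claim, take $\varepsilon=\zeta=1/(2K)$ and $\lambda=\sqrt{K\beta/r_0}$, and use $r_\varepsilon,r_\zeta\le r_0$. If this $\lambda$ is outside $[1,K]$, then $\sqrt{r_0\beta K}\ge K$ and the claim is again trivial. ∎
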